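# An Eckart–Young Theorem for Directional Clustering of Features with Nonnegative Partial Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Directional clustering approximates a data matrix by a product DS in which S is nonnegative and has at most one non-zero entry per column. In general, the error of such a factorisation cannot be bounded in terms of the singular values of the data. We show that it can be when the Gram matrix of the features is invertible and its inverse has no positive off-diagonal entry, that is, when all partial correlations are nonnegative. For any fixed δ > 0 and any K, some factorisation with at most (1+δ)K clusters is then within a factor O(√log(2K)) of the best rank-K approximation, in all unitarily invariant norms at once. This follows from a result on arbitrary weighted graphs. If the (K+1)-th Laplacian eigenvalue λ is positive, then one partition into at most (1+δ)K parts approximates every signal by a step function, with squared error O(log(2K)/λ) times the energy of the signal. In the spectral norm, examples show that the logarithm, the extra clusters and the free scalings are all necessary. The results are existence theorems. In the Frobenius norm, the bound can also be attained in polynomial time.**

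***Index Terms*—Directional clustering, low-rank approximation, M-matrices, parcellation, Poincaré inequality, spectral graph theory**

## I. Introduction

Blumensath [1] formulated directional clustering as a matrix factorisation. Feature vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^M$ form the columns of $\mathbf X$, and each is approximated by a nonnegative multiple of one cluster centre. Thus
$$\mathbf X\approx\mathbf D\mathbf S,\qquad \mathbf S\ge 0\ \text{ with at most one non-zero entry per column.}\tag{1}$$
We call (1) a *directional factorisation*. Its number of clusters is the number of rows of $\mathbf S$.

The motivating application in [1] is the parcellation of the cerebral cortex. Many thousands of time series are replaced there by a few hundred regional ones, and no ground truth is available. The competing summaries are soft factorisations, such as semi-nonnegative matrix factorisation, independent component analysis and the singular value decomposition (SVD). A basic question is therefore how much is lost by insisting on hard clusters, particularly when the data contain no true clusters.

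The Eckart–Young–Mirsky theorem [2], [3] says that no factorisation of rank $K$ beats the truncated SVD $\mathbf X_K$. No converse holds for (1) in general. Features that fill an arc of a circle have rank two, yet no small number of clusters represents them exactly. This remains so if all entries of $\mathbf X$ are positive.

We prove a converse under the condition
$$\mathbf X^T\mathbf X\ \text{ is invertible and }\ \big((\mathbf X^T\mathbf X)^{-1}\big)_{ij}\le0\ \text{ for all } i\ne j.\tag{2}$$
This says that all (uncentred) partial correlations between features are nonnegative. For a Gaussian covariance matrix it is equivalent to total positivity of order two [4]. Like the directional model, it is unaffected by a positive rescaling of individual features. At the level of covariance matrices, it covers Gaussian Markov random fields with attractive interactions on any graph. It also covers the generative model of [1] with independent zero-mean centres and noise. It does not require clusters to be present.

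Under (2), we show that $(1+\delta)K$ hard clusters come within a factor $C_\delta\sqrt{\log(2K)}$ of $\mathbf X_K$. The factor does not depend on $N$, $M$, the scalings or any spectral gap. This result concerns the model and the cost function of [1]. We make no claim that the iteration proposed there finds the factorisation.

### A. Relationship to clustering guarantees

Most guarantees compare an algorithm with the best *clustering*. Charikar and Hu [5] give a constant-factor approximation for the Frobenius cost of (1) on nonnegative data. Sinop [6] shows how to round a subspace that is known to be close to a partition in the spectral norm. The analyses of spectral clustering in [7], [8] assume a partition whose conductance is small compared with $\lambda_{K+1}$. Our benchmark is the unconstrained SVD, and the existence of a good clustering is our conclusion.

### B. Relationship to spectral graph partitioning

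The core of the paper is a statement about all weighted graphs. Kwok, Lau, Lee, Oveis Gharan and Trevisan [9] showed that a *single* signal on a graph is close to a step function with $O(K)$ steps, with squared error of order its energy divided by $\lambda_K$. Their partition depends on the signal. We obtain *one partition for all signals* at the price of a factor $\log K$, and we show that this price is unavoidable.

The closest earlier result with a single partition that we know of is due to Oveis Gharan and Trevisan [10]. They partition a graph into at most $K$ parts of inner conductance $\Omega(\lambda_{K+1}/K^2)$. This controls each part separately, which we do not, but it loses a power of $K$. Higher-order Cheeger inequalities [11], [12] also trade extra parts for logarithmic losses. They bound the boundaries of the parts, whereas we bound the variation inside them.

### C. Relationship to multigrid and graph coarsening

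The quantity we bound is the weak approximation constant that governs two-level multigrid methods [13]. Among coarse spaces of dimension $K$, its least value is $1/\lambda_{K+1}$, attained by the dense span of $K$ eigenvectors. Our graph theorem says that plain aggregation, with slightly more aggregates, comes within a logarithm of this value on every graph. The coarsening guarantees of [14] are of a different kind, as they are expressed through the cost of the contractions performed.

## II. Our approach

### A. From features to graphs

Under (2), $\mathbf L=(\mathbf X^T\mathbf X)^{-1}$ is a symmetric M-matrix: it is positive semidefinite with nonpositive off-diagonal entries. Dividing each feature by the corresponding entry of a positive eigenvector of $\mathbf L$ turns $\mathbf L$ into a graph Laplacian plus a shift. This is where the free scalings in (1) are used. It then remains to partition a weighted graph.

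### B. Construction

The partition is built in four steps.

1. Show that any one Euclidean embedding of the graph has small k-means cost with $25K$ centres.
2. Use the minimax theorem to get a *random* partition that is good on average for every signal.
3. Select $O(K)$ of its parts, route all vertices to them by a flow, and round to a hard assignment.
4. Merge parts until at most $(1+\delta)K$ remain.

Step 1 is the heart of the proof. If the cost is large, then $4K$ further centres reduce it by a factor close to four, whilst removing $4K$ centres at most doubles it. Both cannot be true of an optimal cost.

### C. Comparison to other approaches

Step 1 uses Gaussian kernels [15] with a bandwidth that varies from point to point. Location-dependent scales are an idea from measured descent [16]. The flow in step 3 resembles the trimming step of expander decomposition [17]. We also use two published theorems, on spectral sparsification [18], [19] and on the Kadison–Singer problem [20]. Both are stated below.

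## III. Partitions, eigenvalues and approximation errors

### A. Notation

- A *weighted graph* on $\{1,\dots,N\}$ has vertex weights $w_i>0$ and conductances $c_{ij}=c_{ji}\ge0$.
- We write $w(T)=\sum_{i\in T}w_i$ and $c(T,T')=\sum_{i\in T,\,j\in T'}c_{ij}$.
- A signal $f$ has norm and energy given by
$$\|f\|^2=\sum_i w_i|f_i|^2,\qquad \mathcal E(f)=\sum_{i<j}c_{ij}|f_i-f_j|^2 .$$
- The eigenvalues of $\mathcal E$ relative to $\|\cdot\|^2$ are $0=\lambda_1\le\dots\le\lambda_N$.
- The weighted mean of $f$ on $T$ is $\bar f_T$. For a partition $\mathcal P$,
$$V_{\mathcal P}(f)=\sum_{T\in\mathcal P}\sum_{i\in T}w_i|f_i-\bar f_T|^2 .$$
- These definitions also apply to signals with values in a Euclidean space, whose norm is $|\cdot|$.
- A matrix $\mathbf S$ is *admissible* if it is nonnegative with orthonormal rows. Its rows then have disjoint supports, and zero columns are allowed. For such $\mathbf S$, the best centres are $\mathbf D=\mathbf X\mathbf S^T$.
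- Eigenvalues are listed in increasing order and singular values $\sigma_j$ in decreasing order. Logarithms are natural.
- Throughout, $0<\delta\le1$. The constant $C_\delta$ depends only on $\delta$ and may differ between statements.

### B. Summary of main results

**Theorem 1.** *Let $\mathbf X$ satisfy (2) and let $1\le K<N$. There is a directional factorisation with at most $(1+\delta)K$ clusters such that, for every unitarily invariant norm,*
$$|||\mathbf X-\mathbf D\mathbf S|||\le C_\delta\sqrt{\log(2K)}\;|||\mathbf X-\mathbf X_K|||.$$

This is deduced from the next statement, which does not involve the data.

**Theorem 2.** *Let $\mathbf L$ be positive semidefinite with nonpositive off-diagonal entries, and let $1\le K<N$ with $\lambda_{K+1}(\mathbf L)>0$. There is an admissible $\mathbf S$ with at most $(1+\delta)K$ rows such that*
$$\mathbf I-\mathbf S^T\mathbf S\preceq \frac{C_\delta\log(2K)}{\lambda_{K+1}(\mathbf L)}\,\mathbf L .\tag{3}$$

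Multiplying (3) by an arbitrary $\mathbf X$ on the left and $\mathbf X^T$ on the right shows that one $\mathbf S$ serves all data sets that are smooth with respect to $\mathbf L$. Theorem 2 rests on the following result.

**Theorem 3.** *For every weighted graph and every $1\le K<N$ with $\lambda_{K+1}>0$, there is a partition $\mathcal P$ with at most $(1+\delta)K$ parts such that*
$$V_{\mathcal P}(f)\le\frac{C_\delta\log(2K)}{\lambda_{K+1}}\,\mathcal E(f)\qquad\text{for all } f.\tag{4}$$

By the Courant–Fischer theorem, no partition with $n$ parts has a constant below $1/\lambda_{n+1}$. So the best constants in inequalities of the form (4) determine the spectrum, up to a logarithm and a factor $1+\delta$ in the index.

We prove Theorem 3 in Sections III-C to III-F, and Theorems 2 and 1 in Section III-G.

### C. Preliminary results

We first normalise the graph. Let $\Delta$ be the operator with $\mathcal E(f)=\langle f,\Delta f\rangle$, where the inner product is weighted by $w$. Put $\lambda=\lambda_{K+1}$ and
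$$P=\lambda(\lambda I+\Delta)^{-1}.$$
The matrix $\lambda I+\Delta$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $P$ has nonnegative entries. Also $P1=1$, and $P$ is self-adjoint.

The graph with conductances $w_iP_{ij}$ has energy $\langle f,(I-P)f\rangle\le\mathcal E(f)/\lambda$. Its eigenvalues are $\lambda_j/(\lambda+\lambda_j)$. It suffices to prove Theorem 3 for this graph. Until the end of Section III-F we thus assume
$$\mathcal E(f)=\langle f,(I-P)f\rangle,\qquad 0\preceq P\preceq I,\qquad \sum_{j\ne i}c_{ij}\le w_i,\qquad \lambda_{K+1}=\tfrac12 .\tag{5}$$

Let $\mathcal L$ be the span of the first $K$ eigenfunctions. Write $f=f^0+f^1$ with $f^0\in\mathcal L$ and $f^1\perp\mathcal L$. Then
$$\|f^1\|^2\le2\mathcal E(f^1),\qquad \|P^tf^1\|\le2^{-t}\|f^1\|.\tag{6}$$
If $V_{\mathcal P}\le B\mathcal E$ on $\mathcal L$, then
$$V_{\mathcal P}(f)\le2V_{\mathcal P}(f^0)+2\|f^1\|^2\le(2B+4)\,\mathcal E(f).$$
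It is therefore enough to prove (4) on $\mathcal L$.

The two external results are as follows.

**Lemma 4** (de Carli Silva, Harvey and Sato [19], extending [18]). *Let $\mathbf B_T$ be finitely many positive semidefinite $d\times d$ matrices with sum $\mathbf B$. There are weights $a_T\ge0$, of which $O(d)$ are non-zero, with $\mathbf B\preceq\sum_Ta_T\mathbf B_T\preceq2\mathbf B$.*

**Lemma 5** (Marcus, Spielman and Srivastava [20, Theorem 1.4]). *Let $\mathbf v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb E\,\mathbf v_i\mathbf v_i^T=\mathbf I$ and $\mathbb E|\mathbf v_i|^2\le\epsilon$. Then some outcome has $\|\sum_i\mathbf v_i\mathbf v_i^T\|_2\le(1+\sqrt\epsilon)^2$.*

The same holds if the expected sum is only $\preceq\mathbf I$, since short deterministic vectors can be added. We use Lemma 5 in the following form.

**Lemma 6.** *Let $\ell_i$ be finitely many independent, finitely supported random linear functionals on $\mathcal L$, with $\sum_i\mathbb E\,\ell_i(f)^2\le\alpha\mathcal E(f)$ on $\mathcal L$. For any $b>0$, we can discard fewer than $b$ of them so that the rest have an outcome with*
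$$\sum_i\ell_i(f)^2\le\alpha\big(1+\sqrt{K/b}\big)^2\mathcal E(f)\qquad\text{for all } f\in\mathcal L .$$

*Proof:* The functionals vanish almost surely on signals of zero energy. Factor these signals out of $\mathcal L$ and use $\mathcal E$ as the squared norm. The $\ell_i$ become vectors in a space of dimension at most $K$, with $\sum_i\mathbb E\,\ell_i\ell_i^T\preceq\alpha\mathbf I$. Hence $\sum_i\mathbb E|\ell_i|^2\le\alpha K$, and fewer than $b$ of them have $\mathbb E|\ell_i|^2>\alpha K/b$. Discard these and apply Lemma 5 to the rest, divided by $\sqrt\alpha$. ■

The next lemma says that a partition with more than $K$ parts must cut many edges.

**Lemma 7.** *If $\mathcal P$ has $n>K$ parts, then, summing over unordered pairs of distinct parts,*
$$\sum c(T,T')\Big(\frac1{w(T)}+\frac1{w(T')}\Big)\ge\frac{n-K}2,\tag{7}$$
$$\sum c(T,T')\,|\bar f_T-\bar f_{T'}|^2\le2\mathcal E(f)+2V_{\mathcal P}(f).\tag{8}$$

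*Proof:* The left side of (7) is the sum of the energies of the $n$ orthonormal signals $1_T/\sqrt{w(T)}$. By Ky Fan's principle [21], this is at least $\lambda_1+\dots+\lambda_n\ge(n-K)/2$.

The left side of (8) is $\mathcal E(\bar f)$, where $\bar f$ is the step function with values $\bar f_T$. By (5),
$$\mathcal E(\bar f)\le2\mathcal E(f)+2\mathcal E(f-\bar f)\le2\mathcal E(f)+2\|f-\bar f\|^2. \quad ■$$

### D. The k-means cost of one embedding

Fix a signal $G$ with values in a Euclidean space. Let $\kappa(n)$ be the minimum of $V_{\mathcal P}(G)$ over partitions with at most $n$ parts. Equivalently, $\kappa(n)$ is the minimum of $\sum_iw_i\operatorname{dist}(G_i,Z)^2$ over sets $Z$ of at most $n$ centres. Put
$$\beta=4\log(4K).$$

We begin by turning each residual into a vector of the same length. Points that are far apart, relative to their residuals, will receive nearly orthogonal vectors.

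**Lemma 8.** *Let $Z$ be a finite non-empty set of centres and let $r_i=\operatorname{dist}(G_i,Z)$. There are vectors $\psi_i$ in a Euclidean space with $|\psi_i|=r_i$ such that*
$$|\psi_i-\psi_j|^2\le26\beta\,|G_i-G_j|^2\tag{9}$$
*and, whenever $r_i,r_j>0$,*
$$0\le\frac{\langle\psi_i,\psi_j\rangle}{r_ir_j}\le\exp\Big(-\frac{\beta|G_i-G_j|^2}{\min(r_i,r_j)^2}\Big).\tag{10}$$

*Proof:* Let $a(\tau)=\sqrt2\,|\sin\pi\tau|$ on $[-1,0]$ and $a=0$ elsewhere. Then $\int a^2=1$ and $\int(a')^2=\pi^2$. For $r_i>0$, put $a_i(\tau)=a(\tau-\log r_i)$ and
$$k_{ij}=\int a_i(\tau)a_j(\tau)\exp\big(-\beta e^{-2\tau}|G_i-G_j|^2\big)\,d\tau .$$
Gaussian kernels are positive semidefinite [15], so $(k_{ij})$ is positive semidefinite. It has unit diagonal, and so it is the Gram matrix of unit vectors $\hat\psi_i$. Let $\psi_i=r_i\hat\psi_i$, and let $\psi_i=0$ if $r_i=0$.

On the support of $a_ia_j$ we have
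$$\max(r_i,r_j)/e\le e^\tau\le\min(r_i,r_j).$$
The upper bound and $\int a_ia_j\le1$ give (10). Next,
$$1-\int a_ia_j=\tfrac12\int(a_i-a_j)^2\le\tfrac{\pi^2}2\log^2(r_i/r_j).$$
The lower bound on $e^\tau$ and $1-e^{-x}\le x$ therefore give
$$1-k_{ij}\le\frac{\pi^2}2\log^2\frac{r_i}{r_j}+\frac{e^2\beta|G_i-G_j|^2}{\max(r_i,r_j)^2}.$$
The geometric mean is at most the logarithmic mean, so $r_ir_j\log^2(r_i/r_j)\le(r_i-r_j)^2$. Also $|r_i-r_j|\le|G_i-G_j|$. Hence
$$|\psi_i-\psi_j|^2=(r_i-r_j)^2+2r_ir_j(1-k_{ij})\le(1+\pi^2+2e^2\beta)\,|G_i-G_j|^2 .$$
As $\beta\ge1$, this is (9). If $r_i$ or $r_j$ is zero, (9) follows directly from $|r_i-r_j|\le|G_i-G_j|$. ■

**Lemma 9** (adding centres). *For every $n\ge1$,*
$$\kappa(n+4K)\le\tfrac14\kappa(n)+104\beta\,\mathcal E(G).$$

*Proof:* Let $Z$ be optimal for $\kappa(n)$ and take $\psi$ from Lemma 8. Project each coordinate of $\psi$ onto $\mathcal L$. The result is
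$$\psi_i^0=\sum_{j\le K}u_j(i)\,\mathbf v_j,$$
where the $u_j$ are the eigenfunctions and the $\mathbf v_j$ are fixed vectors. All $\psi_i^0$ thus lie in one subspace $\mathcal V$ of dimension at most $K$. By (6) and (9),
$$\sum_iw_i\operatorname{dist}(\psi_i,\mathcal V)^2\le2\mathcal E(\psi)\le52\beta\,\mathcal E(G).$$
Call $i$ *aligned* if $r_i>0$ and $\operatorname{dist}(\psi_i,\mathcal V)^2\le r_i^2/2$. The vertices that are not aligned contribute at most $104\beta\,\mathcal E(G)$ to $\sum_iw_ir_i^2$.

Go through the aligned vertices in any order. Select $i$ if $G_i$ is further than $r_i/2$ from every point selected so far. At the end, each aligned $G_i$ is within $r_i/2$ of a selected point. Adding the selected points to $Z$ therefore gives the stated cost. It remains to show that fewer than $4K$ points are selected.

Suppose that $4K$ are selected. Any two of them satisfy $|G_i-G_j|>\min(r_i,r_j)/2$. By (10), their unit vectors have inner product between $0$ and $e^{-\beta/4}=1/(4K)$. The Gram matrix of these $4K$ unit vectors thus has norm less than $2$. Their squared projections onto $\mathcal V$ then sum to less than $2K$. But each squared projection is at least $1/2$, which is a contradiction. ■

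**Lemma 10** (removing a centre). *Let $g(n)=\kappa(n)+\mathcal E(G)$. For $n>K$,*
$$g(n-1)\le\Big(1+\frac4{n-K}\Big)g(n).$$

*Proof:* Take an optimal partition for $\kappa(n)$. If it has fewer than $n$ parts, there is nothing to prove. Otherwise, merging $T$ and $T'$ increases the cost by
$$\frac{|\bar G_T-\bar G_{T'}|^2}{1/w(T)+1/w(T')}.$$
Average this over pairs, with weights proportional to the terms of (7). By (7) and (8), the average is at most $4g(n)/(n-K)$. ■

**Lemma 11.** *For every $G$, $\kappa(25K)\le B_0\,\mathcal E(G)$, where $B_0=420\beta$.*

*Proof:* Applying Lemma 10 a total of $4K$ times gives
$$g(25K)\le e^{16K/(24K)}g(29K)\le2g(29K).$$
By Lemma 9, $g(29K)\le\frac14g(25K)+105\beta\,\mathcal E(G)$. Hence $g(25K)\le420\beta\,\mathcal E(G)$. ■

### E. One partition for all signals

The partition in Lemma 11 depends on $G$. To remove this dependence, regard $V_{\mathcal P}-B_0\mathcal E$ as a symmetric matrix. Its trace inner product with the Gram matrix of $G$ is $V_{\mathcal P}(G)-B_0\mathcal E(G)$. Every positive semidefinite matrix is such a Gram matrix. Lemma 11 thus says that each positive semidefinite matrix of trace one has a nonpositive inner product with $V_{\mathcal P}-B_0\mathcal E$ for some $\mathcal P$ with at most $25K$ parts.

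By the minimax theorem, there is a random partition with at most $25K$ parts such that
$$\mathbb E\,V_{\mathcal P}(f)\le B_0\,\mathcal E(f)\qquad\text{for all real signals } f.\tag{11}$$
Let $y_T$ be the probability that $T$ is one of its parts. Then $\sum_{T\ni i}y_T=1$ for every $i$, and $\sum_Ty_T\le25K$.

We next reduce the possible parts to $O(K)$, whilst still allowing each vertex to be assigned at random.

**Lemma 12.** *There are $O(K)$ linear functionals $\mu_T$ and, for each vertex $i$, a random index $T(i)$ among them, such that*
$$\sum_iw_i\,\mathbb E\big(f_i-\mu_{T(i)}(f)\big)^2\le B_1\,\mathcal E(f)\qquad\text{for all } f\in\mathcal L,$$
*where $B_1=O(\log(2K))$.*

*Proof:* **Smoothing.** Let $t$ be the least integer with $4^t\ge404K$, and put $B=B_0+2t$. For each $T$ with $y_T>0$, define the probability vector
$$p_T(j)=\frac1{w(T)}\sum_{i\in T}w_i(P^t)_{ij}.$$
Let $\mu_T(f)=\sum_jp_T(j)f_j$, which is the mean of $P^tf$ on $T$. Define two quadratic forms,
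$$A_T(f)=w(T)\,\mu_T(f)^2,\qquad W_T(f)=w(T)\sum_jp_T(j)\big(f_j-\mu_T(f)\big)^2,$$
and put $A=\sum_Ty_TA_T$ and $W=\sum_Ty_TW_T$.

Since $P$ preserves $w$, we have $\sum_Ty_Tw(T)p_T(j)=w_j$. It follows that $A(f)+W(f)=\|f\|^2$. It also follows that $W$ is the energy of the graph with conductances
$$q_{ij}=\sum_Ty_Tw(T)\,p_T(i)\,p_T(j),\qquad\text{for which }\ \sum_jq_{ij}=w_i .$$
Moreover, $A(f)=\|P^tf\|^2-\mathbb E\,V_{\mathcal P}(P^tf)$. We use $1-x^{2t}\le2t(1-x)$ on $[0,1]$, together with (11) and $\mathcal E(P^tf)\le\mathcal E(f)$. This gives
$$W(f)=\|f\|^2-\|P^tf\|^2+\mathbb E\,V_{\mathcal P}(P^tf)\le B\,\mathcal E(f).\tag{12}$$

**Selection.** Apply Lemma 4 to the block diagonal matrices
$$y_T\big(A_T|_{\mathcal L}\oplus W_T|_{\mathcal L}\oplus1\big),$$
which have size $2K+1$. We obtain weights $\gamma_T\ge0$, of which $O(K)$ are non-zero, with $\sum_T\gamma_T\le50K$ and
$$\sum_T\gamma_TA_T\ge A,\qquad\sum_T\gamma_TW_T\le2B\,\mathcal E\qquad\text{on }\mathcal L .\tag{13}$$

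The first inequality extends to all signals with a small loss. By (6), both $A_T(f^1)$ and $A(f^1)$ are at most $\|P^tf^1\|^2\le4^{-t}\|f\|^2$. Also,
$$A_T(f)\ge\tfrac12A_T(f^0)-A_T(f^1),\qquad A(f^0)\ge\tfrac12A(f)-A(f^1).$$
Therefore
$$\sum_T\gamma_TA_T(f)\ge\tfrac14A(f)-\big(50K+\tfrac12\big)4^{-t}\|f\|^2 .$$
By the choice of $t$, every signal satisfies
$$W(f)+4\sum_T\gamma_TA_T(f)\ge\tfrac12\|f\|^2 .$$
Take $f$ to be the indicator of a vertex set $U$, and use $p_T(U)^2\le p_T(U)$. We get
$$2\sum_{i\in U,\,j\notin U}q_{ij}+8\sum_T\gamma_Tw(T)\,p_T(U)\ge w(U).\tag{14}$$

**Routing.** Form a network in which

- vertex $i$ has supply $w_i$;
- the edge between $i$ and $j$ has capacity $2q_{ij}$;
- each selected $T$ is a sink, reached from $i$ by an arc of capacity $8\gamma_Tw(T)p_T(i)$.

By (14) and the max-flow min-cut theorem, all supply can be routed to the sinks. Take such a flow $\phi$ without directed cycles, so that each edge is used in one direction only.

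Let $I_i$ be the inflow at $i$ and let $O_i=I_i+w_i$ be the outflow. Since $I_i\le2\sum_jq_{ij}=2w_i$, we have $I_i\le\frac23O_i$.

Start a walk at $i$. At each vertex, it follows an outgoing arc with probability proportional to the flow. Let $T(i)$ be the sink that it reaches. Fix $f\in\mathcal L$ and put $e_i=\mathbb E(f_i-\mu_{T(i)}(f))^2$. Conditioning on the first step and using $(x+y)^2\le5x^2+\frac54y^2$ gives
$$O_ie_i\le\sum_j\phi_{ij}\Big(5(f_i-f_j)^2+\tfrac54e_j\Big)+\sum_T\phi_{iT}\big(f_i-\mu_T(f)\big)^2 .$$
Sum over $i$. The terms in $e_j$ total $\frac54\sum_jI_je_j\le\frac56\sum_jO_je_j$. The capacities bound the other terms, so
$$\tfrac16\sum_iO_ie_i\le10\,W(f)+8\sum_T\gamma_TW_T(f)\le26B\,\mathcal E(f),$$
by (12) and (13). As $w_i\le O_i$, the lemma holds with $B_1=156B$. ■

**Lemma 13.** *There is a partition with at most $C_0K$ parts such that $V_{\mathcal P}\le4B_1\mathcal E$ on $\mathcal L$. Here $C_0$ is an absolute constant.*

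*Proof:* Draw the indices $T(i)$ of Lemma 12 independently. Apply Lemma 6 with $b=K$ to the functionals
$$\ell_i(f)=\sqrt{w_i}\,\big(f_i-\mu_{T(i)}(f)\big).$$
Make each discarded vertex a part of its own, and group the others by their index in the outcome found. Replacing $\mu_T(f)$ by the mean of the group can only reduce the error. ■

### F. Reducing the number of parts

**Lemma 14.** *Let $\mathcal P$ have $K+m$ parts, with $m\ge1$. Suppose that $V_{\mathcal P}\le B\mathcal E$ on $\mathcal L$, with $B\ge1$. Then there is a partition $\mathcal P'$ with at most $K+\frac{33}{34}m$ parts such that*
$$V_{\mathcal P'}\le\Big(1+64\big(1+6\sqrt{K/m}\big)^2\Big)B\,\mathcal E\qquad\text{on }\mathcal L .$$

*Proof:* Direct each pair of parts from the lighter part $T$ to the heavier part $T'$, breaking ties arbitrarily. Put
$$\pi_{TT'}=\frac{c(T,T')}{w(T)},\qquad\ell_{TT'}(f)=\sqrt{w(T)}\,(\bar f_T-\bar f_{T'}).$$
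By (5), $\sum_{T'}\pi_{TT'}\le1$ for each $T$. By (7), $\sum\pi_{TT'}\ge m/4$. By (8),
$$\sum\pi_{TT'}\,\ell_{TT'}(f)^2\le4B\,\mathcal E(f)\qquad\text{on }\mathcal L .$$

Label each part as a *mover* or a *stayer*, and keep only the pairs directed from a mover to a stayer. A random labelling keeps a quarter of the total $\pi$-weight on average. We can thus fix a labelling that keeps weight at least $m/16$.

Collect the movers one by one into bundles. Close a bundle as soon as the weight of its kept pairs reaches $1/16$. A closed bundle has weight less than $17/16$, and the weight left over is less than $1/16$. If $b$ bundles are closed, then $m<17b+1$, so $b\ge m/17$.

Each closed bundle independently chooses one of its pairs, with probability proportional to $\pi$. The probability of a pair is at most $16\pi_{TT'}$. The chosen functionals therefore satisfy the hypothesis of Lemma 6 with $\alpha=64B$. Discard fewer than $b/2$ bundles. The rest have an outcome with
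$$\sum\ell_{TT'}(f)^2\le64B\big(1+\sqrt{2K/b}\big)^2\mathcal E(f),\qquad\text{where }\ 2K/b\le36K/m .$$

Merge each chosen mover into its stayer. The chosen movers are distinct and no stayer moves, so the number of parts drops by at least $b/2\ge m/34$. If we use the old mean of the stayer as the centre of the merged part, the error increases by exactly $\sum\ell_{TT'}(f)^2$. Using the new mean can only reduce it. ■

*Proof of Theorem 3:* Start from Lemma 13 and apply Lemma 14 as long as there are more than $(1+\delta)K$ parts. This takes $O(\log(2/\delta))$ rounds. In each round $m>\delta K$, so the constant is multiplied by $O(1/\delta)$. We end with $V_{\mathcal P}\le C_\delta\log(2K)\,\mathcal E$ on $\mathcal L$, where $C_\delta=\exp(O(\log^2(2/\delta)))$. By Section III-C, this proves the theorem. ■

### G. From partitions to factorisations

*Proof of Theorem 2:* Write $\lambda=\lambda_{K+1}(\mathbf L)$ and split $\mathbf L$ into irreducible diagonal blocks. By the Perron–Frobenius theorem, each block has a positive eigenvector $\mathbf h$ for its least eigenvalue $\theta\ge0$.

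On a block with $\theta\ge\lambda/2$ we have $\mathbf I\preceq2\mathbf L/\lambda$. We give these indices zero columns in $\mathbf S$. If at most $K$ indices remain, we make each a cluster of its own and are done.

Otherwise, define a graph on the remaining indices by
$$w_i=h_i^2,\qquad c_{ij}=-L_{ij}h_ih_j\quad(i\ne j).$$
For a vector $\mathbf v$ supported on these indices, put $f_i=v_i/h_i$. The eigenvector equations give
$$|\mathbf v|^2=\|f\|^2,\qquad\mathbf v^T\mathbf L\mathbf v=\mathcal E(f)+\sum_i\theta_iv_i^2,$$
where $\theta_i\in[0,\lambda/2)$ is the least eigenvalue of the block containing $i$. Hence $\mathcal E(f)\le\mathbf v^T\mathbf L\mathbf v$, and the $(K+1)$-th eigenvalue of the graph is at least $\lambda/2$.

Take the partition from Theorem 3. For each part $T$, let $\mathbf S$ have the row obtained by restricting $\mathbf h$ to $T$ and normalising. Then
$$\mathbf v^T(\mathbf I-\mathbf S^T\mathbf S)\mathbf v=V_{\mathcal P}(f),$$
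and (3) follows from (4). ■

*Proof of Theorem 1:* Let $K'=K+\lfloor\delta K/3\rfloor$. If $K'\ge N$, take $\mathbf S=\mathbf I$. Otherwise apply Theorem 2 to $\mathbf L=(\mathbf X^T\mathbf X)^{-1}$, with $K'$ and $\delta/3$ in place of $K$ and $\delta$. The number of rows is at most $(1+\delta/3)^2K\le(1+\delta)K$.

Let $\mathbf D=\mathbf X\mathbf S^T$ and $\mathbf R=\mathbf X-\mathbf D\mathbf S=\mathbf X(\mathbf I-\mathbf S^T\mathbf S)$. Write $\sigma_i=\sigma_i(\mathbf X)$, with $\sigma_i=0$ for $i>N$. The matrix $\mathbf X\mathbf L\mathbf X^T$ is an orthogonal projection, and $\lambda_{K'+1}(\mathbf L)=\sigma_{K'+1}^{-2}$. So (3) gives
$$\|\mathbf R\|_2\le\rho\,\sigma_{K'+1},\qquad\rho=C_\delta\sqrt{\log(2K)} .$$
Since $\mathbf I-\mathbf S^T\mathbf S$ is a projection, we also have $\sigma_i(\mathbf R)\le\sigma_i$ for every $i$.

Put $q=K'-K+1$, so that $q>\delta K/3$. Let $\tau_j=\sum_{i\le j}\sigma_{K+i}$, which is the sum of the $j$ largest singular values of $\mathbf X-\mathbf X_K$. Then $\tau_j\ge\min(j,q)\,\sigma_{K'+1}$, and hence
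$$\sum_{i\le j}\sigma_i(\mathbf R)\le\min(j,K)\,\rho\,\sigma_{K'+1}+\sum_{K<i\le j}\sigma_i\le\Big(\frac{3\rho}\delta+1\Big)\tau_j .$$
This holds for every $j$. Fan's dominance theorem [21] gives the same inequality for every unitarily invariant norm. ■

Two consequences bear directly on the setting of [1].

*The Frobenius cost.* Under (2), every minimiser of $\|\mathbf X-\mathbf D\mathbf S\|_F$ with $\lfloor(1+\delta)K\rfloor$ clusters obeys the Frobenius bound of Theorem 1. That bound can also be reached efficiently. The vector $\mathbf h$ and the discarded blocks come from an eigendecomposition. On the remaining features, the squared error is the k-means cost of the points $\mathbf x_i/h_i$ with weights $h_i^2$. A constant-factor algorithm for weighted k-means [22], [5] therefore attains the bound, with a larger $C_\delta$, in polynomial time.

*Short time series.* Condition (2) requires $M\ge N$, but it need only hold for the population. Suppose that each row of $\mathbf X$ is random with second moment matrix $\boldsymbol\Sigma$, and that $\boldsymbol\Sigma^{-1}$ has no positive off-diagonal entry. Theorem 1, applied to $\boldsymbol\Sigma^{1/2}$, gives a fixed $\mathb{S}$ with at most $(1+\delta)K$ rows such that, for any $M$,
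$$\mathbb E\|\mathbf X-\mathbf X\mathbf S^T\mathbf S\|_F^2\le C_\delta\log(2K)\;M\sum_{j>K}\sigma_j(\boldsymbol\Sigma).$$
Here $M\sum_{j>K}\sigma_j(\boldsymbol\Sigma)$ is the expected error of projecting onto the $K$ leading principal components of the population.

## IV. Examples and lower bounds

Let $b_n(\mathbf L)$ be the least $B$ for which some admissible $\mathbf S$ with at most $n$ rows satisfies $\mathbf I-\mathbf S^T\mathbf S\preceq B\mathbf L$. The first two examples are Laplacians with unit vertex weights, so they apply to both Theorem 2 and Theorem 3.

They also apply to Theorem 1 in the spectral norm. The matrix $\mathbf X=(\mathbf L+\epsilon\mathbf I)^{-1/2}$ satisfies (2). Its least squared spectral error with $n$ clusters is $b_n(\mathbf L+\epsilon\mathbf I)$, whilst $\sigma_{K+1}(\mathbf X)^2=1/(\lambda_{K+1}+\epsilon)$. Admissible matrices of each size form a compact set, so $\liminf_{\epsilon\to0}b_n(\mathbf L+\epsilon\mathbf I)\ge b_n(\mathbf L)$.

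### A. The logarithm is necessary

**Proposition 15.** *For every $K\ge2$ there is a graph Laplacian with $b_n\lambda_{K+1}\ge\frac1{12}\log K$ for all $n\le K^2/2$.*

*Proof:* Let $d=\lfloor8\log K\rfloor$ and take the cube $\{-1,1\}^d$ with edge conductances $1/2$. The eigenvalue $j$ has multiplicity $\binom dj$. By the entropy bound on binomial sums, at most $e^{d/8}\le K$ eigenvalues are at most $d/40$. So $\lambda_{K+1}>d/40$.

Suppose that $\mathbf I-\mathbf S^T\mathbf S\preceq B\mathbf L$. The constant vector is then in the row space of $\mathbf S$, so $\mathbf S^T\mathbf S$ averages over the parts of a partition.

Let $\mathbf z$ be uniform on the cube, and let a part $T$ have probability $p$ and mean $\mathbf m$. By Jensen's inequality,
$$e^{|\mathbf m|^2}\le\mathbb E\big[e^{\langle\mathbf m,\mathbf z\rangle}\mid\mathbf z\in T\big]\le e^{|\mathbf m|^2/2}/p .$$
Thus $|\mathbf m|^2\le2\log(1/p)$. Averaged over the parts, $|\mathbf m|^2$ is at most $2\log n\le d/2$.

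Some coordinate function therefore has at least half of its squared norm in the residual. It is an eigenfunction with eigenvalue $1$, so $B\ge1/2$. Hence $B\lambda_{K+1}\ge d/80\ge\frac1{12}\log K$. ■

Cubes play a similar role in the lower bounds for higher-order Cheeger inequalities [11].

### B. The extra clusters are necessary

**Proposition 16.** *Let $m\ge0$ and let $m+1$ divide $K$. There is a graph Laplacian with*
$$b_{K+m}\,\lambda_{K+1}\ge\frac K{2(m+1)} .$$

*Proof:* Take $m+1$ disjoint stars, each with $r=K/(m+1)$ leaves and unit conductances. Then $N=K+m+1$ and $\lambda_{K+1}=r+1$.

An admissible $\mathbf S$ with fewer than $N$ rows has a zero column or two parallel columns. Its kernel thus contains a unit vector $\mathbf v$ with at most two non-zero entries. If $\mathbf I-\mathbf S^T\mathbf S\preceq B\mathbf L$, then $\mathbf v\mathbf v^T\preceq B\mathbf L$.

It follows that $\mathbf v$ sums to zero on each star. Its non-zero entries are therefore $\pm1/\sqrt2$ at two vertices of one star, and one of these is a leaf. Testing on the indicator of that leaf gives $B\ge1/2$. ■

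With exactly $K$ clusters, the loss in squared error can thus be linear in $K$.

### C. The free scalings are necessary

Let $h_i=i/(N+1)$ and let the features have Gram matrix
$$\mathbf X^T\mathbf X=\mathbf h\mathbf h^T+\operatorname{diag}(1-h_i^2).$$
They have unit length, and they satisfy (2) by the Sherman–Morrison formula. Also $\sigma_2(\mathbf X)\le1$.

Suppose that $\mathbf S$ is restricted to be binary with $n$ rows, as in k-means. Since $\mathbf X^T\mathbf X\succeq\mathbf h\mathbf h^T$, the spectral error is at least the distance from $\mathbf h$ to the row space of $\mathbf S$. Vectors in that space take at most $n+1$ values. For fixed $n$, the distance therefore tends to infinity with $N$. So Theorem 1 has no analogue for k-means, even for normalised features and $K=1$.

## V. Conclusions

When partial correlations are nonnegative, directional clustering with $(1+\delta)K$ clusters loses at most a factor of order $\sqrt{\log(2K)}$ against the rank-$K$ SVD. This order is sharp in the spectral norm. The underlying fact is that every weighted graph has a partition whose step functions approximate all signals, in the sense of (4), within a logarithm of what its first $K$ eigenfunctions guarantee.

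For parcellation, this supports the use of hard regions as a summary of such data. It also shows that a residual of this size is no evidence of distinct regions, since a homogeneous attractive Markov field admits one too.

Several questions remain. We have not determined the true dependence on $\delta$. Our use of Lemma 5 is not constructive, and we give no efficient algorithm for the spectral norm bound. Finally, the parts need not be connected in the original graph. We do not know whether spatially contiguous parts, whose relevance is raised in [1], can achieve a similar bound.
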